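\documentclass[journal,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem*{fact}{Cellular Parametrization Theorem}

\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\hx}{\hat x}
\newcommand{\hy}{\hat y}
\newcommand{\hF}{\hat F}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\key}{key}
\renewcommand{\emptyset}{\varnothing}

\begin{document}

\title{Abstractions of Tame Lipschitz Systems with Additive Disturbances Factor into Modules of Near-Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A grid abstraction of a control system with $n$ states and $m$ inputs at resolution $\eta$ tabulates about $\eta^{-n-m}$ state-input pairs. We show that series composition can remove $m$ from this exponent. Fix a bounded system that is Lipschitz in the state, tame (definable in an o-minimal structure), and deterministic or additively disturbed. It has a sound abstraction of precision $O(\eta)$ made of $O(\log(1/\eta))$ modules whose total size is $\eta^{-n}$ up to logarithmic factors. For semialgebraic systems over $\mathbb Q$, construction and safety or reachability synthesis meet the same time bound. For deterministic systems with $m<n$ and a fixed number $k$ of modules, the optimal worst-case size is $\Theta(\eta^{-n-m/k})$. Under general disturbances and for $n\ge2$, the optimal worst-case exponent is $\max(n,p)$, where $p$ bounds the dimension of the family of successor sets. The lower bounds concern explicit tables that are evaluated one module at a time.
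\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ymbolic} controller synthesis replaces a continuous plant by a finite game on grid cells, solves the game, and transfers the winning strategy back to the plant \cite{Tabuada,RWR}. To reach precision $\eta$ with $n$ states and $m$ continuous inputs, the standard construction grids both spaces and tabulates about $\eta^{-n-m}$ pairs. A factor $\eta^{-n}$ is needed merely to read an arbitrary set of safe cells. The factor $\eta^{-m}$ has no such justification. Disturbances add a further factor, because each pair then has many successors.

Kim and Arcak \cite{KA} proved that abstract modules can be composed soundly, and used this to abstract a block diagram one block at a time. The savings depend on the diagram that is supplied. This leaves open how much composition can save for a system with no useful block structure, and whether the savings carry over to synthesis.

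We address both questions by decomposing the system by scale. The construction repeats two steps:
\begin{enumerate}
\item \textbf{Cut:} Divide the set of points that a state can reach into pieces, using a finer grid than in the previous round.
\item \textbf{Merge:} Identify pieces that nearly coincide, even when they come from different states and inputs.
\end{enumerate}
Each round is one module, and the merged pieces are the values of its output wire. Cutting multiplies the number of pieces. We prove that merging compensates for this at every scale.

\subsection{Contributions}

Throughout, the system is fixed, bounded, and Lipschitz in the state, while $\eta\to0$. The notation $\tO$ hides powers of $\log(1/\eta)$. All abstractions are sound and have precision $O(\eta)$. The first, third and fourth results below concern definable systems.
\begin{itemize}
\item \textbf{Size:} Every system has an abstraction of size $\tO(\eta^{-\max(n,p)})$, where $p$ is the dimension of its family of successor sets (Theorem~\ref{thm:size}). Deterministic and additively disturbed systems have $p\le n$, so the size is near-linear in the number of cells. No sparsity, convexity, monotonicity or stability is required.
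\item \textbf{Time:} For semialgebraic systems over $\mathbb Q$, the same bound covers construction and safety or reachability synthesis. For $C^r$ dynamics, $r\ge2$, given by an evaluation oracle and with an additive semialgebraic disturbance, the bound is $\tO(\eta^{-n-m/r})$ (Theorem~\ref{thm:time}).
\item \textbf{Value of each module:} For deterministic systems with $1\le m<n$ and fixed $k$, the worst-case size of $k$ tabulated modules in series is $\Theta(\eta^{-n-m/k})$ (Theorems~\ref{thm:size} and~\ref{thm:depth}). The monolithic table is the case $k=1$.
\item \textbf{Limit of composition:} For $n\ge2$, no series of tabulated modules improves the exponent $\max(n,p)$ in the worst case (Theorem~\ref{thm:clique}).
\end{itemize}

Sections~\ref{sec:notation} and~\ref{sec:chains} define the systems and abstractions. Section~\ref{sec:factor} gives the construction, and Section~\ref{sec:main} states the main results. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:example} works out an example. Proofs are in the appendix.

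\subsection{Illustration of Decomposition by Scale}

Let $n=2$ and $m=1$, so that each state can reach a curve in the plane. There are $\eta^{-2}$ cells, and each curve crosses about $\eta^{-1}$ of them. The table has about $\eta^{-3}$ entries.

Suppose first that the curves are lines, and look at a square of side $\ell$. Within this square, a line is determined up to error $\eta$ by where it enters and leaves. There are $O((\ell/\eta)^2)$ possibilities. The number of distinguishable pieces over all squares is therefore of order
\begin{align}
\ell^{-2}\cdot(\ell/\eta)^{2}=\eta^{-2}, \label{eq:balance}
\end{align}
whatever the value of $\ell$. Each piece is close to a union of at most four pieces at scale $\ell/2$. The controller can thus select its next state by $\log_2(1/\eta)$ four-way choices, each made in a table of size $O(\eta^{-2})$.

For lines, this is the recursion behind the fast Radon transform \cite{Brady}. We show that the balance (\ref{eq:balance}) holds for every definable family of sets in every dimension, including families with singularities, changes of rank, and blocking inputs.

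\section{System Representations and Notation}\label{sec:notation}

We write $|\cdot|$ for the maximum norm of a vector and $d_H$ for the associated Hausdorff distance between nonempty bounded sets. A \emph{dyadic} number is one of the form $2^{-i}$ with $i\ge0$ an integer. For dyadic $\ell$, the \emph{$\ell$-cubes} are the closed cubes of the uniform grid of side $\ell$ on a unit cube. The resolution $\eta\le1/2$ is dyadic. The $\eta$-cubes of $[0,1]^n$ are called \emph{cells}. They form the set $\hat X$, and $c(\hx)$ is the center of the cell $\hx$.

The letter $K$ denotes positive constants that may change from line to line. These constants and those implicit in $O(\cdot)$ may depend on the fixed system, including $n$ and $m$. They never depend on the resolution or on the number of modules.

\subsection{Definable Sets}

\emph{Definable} means definable in a fixed o-minimal expansion of the real field \cite{vdD}. The reader may take it to mean semialgebraic. A larger structure \cite{DM} contains every block diagram built from arithmetic, roots, $\exp$, $\log$, switches, saturations, and analytic functions on compact boxes.

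We use three standard facts \cite{vdD}. Definable sets are closed under Boolean operations and quantifiers. Definable maps do not increase dimension, and injective ones preserve it. From a definable family of nonempty sets one can choose points by a definable map. We also use the following form of the Yomdin--Gromov lemma.

\begin{fact}[Binyamini and Novikov \cite{BN}]
Every bounded definable subset of $\mathbb R^N$ is a finite union of images $\phi(\mathcal C)$ with these properties. The set $\mathcal C$ is a product of $N$ factors, each equal to $(0,1)$ or $\{0\}$. The map $\phi:\mathcal C\to\mathbb R^N$ is definable and $C^1$ with bounded derivative. Its $i$-th component depends only on the first $i$ arguments and is strictly increasing in the $i$-th.
\end{fact}

The theorem is stated in \cite{BN} for subsets of $(0,1)^N$. The bounded case follows by scaling.

\subsection{Control Systems}

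A control system is a predicate $F(x,u,x')$ with $x,x'\in[0,1]^n$ and $u\in[0,1]^m$. We write $F(x,u)$ for the set of successors $x'$. The pair $(x,u)$ \emph{blocks} if this set is empty. Blocking models input constraints, undefined operations, and inputs that could leave the state space. The system is \emph{deterministic} if each $F(x,u)$ has at most one point. It is \emph{$L$-Lipschitz} if
\begin{align}
d_H\big(F(x,u),F(\tilde x,u)\big)\le L|x-\tilde x| \label{eq:lip}
\end{align}
whenever both sets are nonempty. We do not require continuity in $u$.

\begin{definition}[Successor Dimension]
The successor dimension of a definable system $F$ is the least $p$ for which some definable family $(D(y))_{y\in Y}$ with $\dim Y\le p$ contains every nonempty set $F(x,u)$.
\end{definition}

Taking $y=(x,u)$ shows that $p\le n+m$. Suppose that every nonempty successor set has the form $f(x,u)+W$ for a fixed definable set $W$. Then $D(y)=y+W$ shows that $p\le n$. This covers deterministic systems and additive disturbances.

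\section{Chains of Modules and Their Precision}\label{sec:chains}

\subsection{Monolithic Abstractions}

Let $U(\hx)$ be the set of inputs that block at no point of the cell $\hx$. For $C\ge0$ and $u\in U(\hx)$, let $\hF_C(\hx,u)$ consist of the cells that contain a point within distance $C\eta$ of a point of $\bigcup_{x\in\hx}F(x,u)$. For other inputs put $\hF_C(\hx,u):=\emptyset$.

Thus $\hF_0$ is the tightest abstraction on this grid in the sense of feedback refinement relations \cite{RWR}, and $\hF_C$ enlarges its successor sets by $C\eta$. Both retain the whole continuum of inputs.

\subsection{Chains}

For a module $M(l,a,l')$ with output sets $M(l,a)$, the controllable predecessor of a set $Z$ is
\begin{align*}
\Pre_M(Z):=\{l \mid \exists a:\ \emptyset\ne M(l,a)\subseteq Z\}.
\end{align*}
This operator is monotone in $Z$.

\begin{definition}[Chain]
A chain $\mathcal M$ of length $k$ is a sequence of modules $M_j(l_{j-1},a_j,l_j)$, $1\le j\le k$, over finite domains, where $l_0$ and $l_k$ range over $\hat X$. Its size is the total number of triples accepted by its modules. Its predecessor operator is
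\begin{align*}
\Pre_{\mathcal M}:=\Pre_{M_1}\circ\cdots\circ\Pre_{M_k}.
\end{align*}
\end{definition}

The $a_j$ are abstract control inputs, and $l_1,\dots,l_{k-1}$ are latent variables with arbitrary finite domains. Identifying $l_k$ with $l_0$ turns a chain into a game graph. Its vertices are the values $l_{j-1}$ and the nonblocking pairs $(l_{j-1},a_j)$, and its number of edges is at most twice the size. Synthesis can run directly on this graph.

\begin{definition}[Tight Chain]\label{def:tight}
A chain $\mathcal M$ is $C$-tight for $F$ if every $Z\subseteq\hat X$ satisfies
\begin{align}
\Pre_{\hF_C}(Z)\subseteq\Pre_{\mathcal M}(Z)\subseteq\Pre_{\hF_0}(Z). \label{eq:tight}
\end{align}
\end{definition}

The second inclusion is soundness. The first bounds the conservatism.

Call a chain \emph{ordered} if, for some $i$, the modules before $M_i$ are deterministic and those after $M_i$ have no control input. Let $G(\hx,a,\hx')$, with $a=(a_1,\dots,a_k)$, be the module obtained by the composition and output hiding operators of \cite{KA,TLHL}. Explicitly, $G$ blocks at $(\hx,a)$ if some run through the chain blocks. Otherwise $G(\hx,a)$ is the set of endpoints of the runs.

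\begin{proposition}\label{prop:refine}
Let $G$ be the composition of an ordered chain that is $C$-tight for $F$.
\begin{enumerate}
\item[(a)] For each nonblocking $(\hx,a)$ there is an input $u=\kappa(\hx,a)$ with $\emptyset\ne\hF_0(\hx,u)\subseteq G(\hx,a)$.
\item[(b)] For each $u\in U(\hx)$ there is an $a$ with $\emptyset\ne G(\hx,a)\subseteq\hF_C(\hx,u)$.
\end{enumerate}
\end{proposition}

Let $\pi$ assign to each state a cell containing it. By (a), $\pi$ is a feedback refinement relation from the system $F(x,\kappa(\pi(x),a))$ to $G$. A controller for $G$ therefore runs on the plant using only the quantized state. By (b), every property of cell sequences that can be enforced on $\hF_C$ can be enforced on $G$.

\section{Constructing Sparse Factorizations}\label{sec:factor}

\subsection{Coordinates for a Family of Sets}

A definable set can depend on its parameter in a discontinuous or very sensitive way. The first lemma supplies bounded coordinates in which the dependence is Lipschitz.

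\begin{lemma}\label{lem:coords}
Let $(A_t)_{t\in T}$ be a definable family of nonempty subsets of $[0,1]^N$, with $T$ bounded. There are a constant $K$ and a definable map $\sigma:T\to[0,1]^{N'}$, for some $N'$, such that:
\begin{enumerate}
\item[(a)] for every dyadic $\epsilon$, each $A_t$ meets at most $K\epsilon^{-\dim A_t}$ of the $\epsilon$-cubes;
\item[(b)] $d_H(A_t,A_{t'})\le K|\sigma(t)-\sigma(t')|$ for all $t,t'\in T$.
\end{enumerate}
\end{lemma}

The number $N'$ can be large. What matters is that $\sigma$ does not increase dimension.

\subsection{Factorization via Cutting and Merging}

Let $\Lambda$ and $T$ be bounded definable sets, and let $Y\subseteq[0,1]^N$ be definable. Let $R_\lambda(t)\subseteq Y$, for $\lambda\in\Lambda$ and $t\in T$, be a definable family. The parameter $\lambda$ is held fixed during the construction. It will carry the resolution or the coefficients of a polynomial.

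For $z\in[0,1]^N$ and $\ell\in(0,1]$, form the magnified pieces
\begin{align}
A_{\lambda,z,\ell,t}:=\{v\in[0,1]^N\mid z+\ell v\in R_\lambda(t)\}. \label{eq:zoom}
\end{align}
The nonempty ones form a single definable family. Apply Lemma~\ref{lem:coords} to it once, obtaining $\sigma(\lambda,z,\ell,t)$. For a working precision $\delta$ and a cube $Q=z+\ell[0,1]^N$ that meets $R_\lambda(t)$, define
\begin{align*}
\key(Q,t):=\Big(Q,\ \big\lfloor\tfrac{\ell}{\delta}\,\sigma(\lambda,z,\ell,t)\big\rfloor\Big),
\end{align*}
where the floor is taken componentwise.

Algorithm~\ref{alg:factor} builds a layered graph whose vertices are keys. The call $\textsc{Insert}(V,Q,t)$ returns the vertex of layer $V$ with key $\key(Q,t)$. If there is none, it creates one and stores the pair $(Q,t)$ with it.

\begin{algorithm}
\caption{Factor a Family of Sets}\label{alg:factor}
\begin{algorithmic}[1]
\Function{Factor}{$R_\lambda$, $T_0$, $\delta=2^{-b}$, $k$}
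\State $V_0,\dots,V_k:=\emptyset$
\ForAll{$t\in T_0$}
  \State $\mathrm{root}(t):=\textsc{Insert}(V_0,[0,1]^N,t)$
\EndFor
\For{$j:=1,\dots,k$}
  \State $\ell_j:=2^{-\lceil jb/k\rceil}$
  \ForAll{$v\in V_{j-1}$, with stored pair $(Q,t)$}
    \ForAll{$\ell_j$-cubes $Q'\subseteq Q$ meeting $R_\lambda(t)$}
      \State add the edge $v\to\textsc{Insert}(V_j,Q',t)$
    \EndFor
  \EndFor
\EndFor
\ForAll{$v\in V_k$, with stored pair $(Q,t)$}
  \State label $v$ with a point of $R_\lambda(t)\cap Q$
\EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:factor}
Suppose $\dim T\le q$, $\dim Y\le q$, and $\dim R_\lambda(t)\le e$ for all $\lambda,t$. There is a constant $K$ such that the following holds for every $\lambda$, every finite $T_0\subseteq T$ on which $R_\lambda$ is nonempty, every dyadic $\delta$, and every $k\ge1$.
\begin{enumerate}
\item[(a)] Each layer has at most $K\delta^{-q}$ vertices. Each vertex outside $V_k$ has between $1$ and $K\delta^{-e/k}$ outgoing edges.
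\item[(b)] For $t\in T_0$, the set $E(t)$ of labels reachable from $\mathrm{root}(t)$ satisfies $d_H(E(t),R_\lambda(t))\le Kk\delta$.
\end{enumerate}
\end{lemma}

The factor $k$ in (b) quantifies the additional non-determinism from decomposition that is noted in \cite{KA}. We offset it by taking $\delta$ of order $\eta/k$.

\section{Series Composition}\label{sec:main}

\subsection{Main Result: Small Chains Exist and Can Be Computed}

\begin{theorem}\label{thm:size}
Let $F$ be a definable $L$-Lipschitz system with successor dimension $p$. Put $q:=\max(n,p)$ and $C:=L/2+1$. For every $\eta$ and every $k\ge1$:
\begin{enumerate}
\item[(a)] $F$ has a $C$-tight ordered chain of length $2k$ and size $O(k^{q+1}\eta^{-q-q/k})$.
\item[(b)] If $F$ is deterministic, it has a $C$-tight ordered chain of length $k$ and size $O(k^{n+1}\eta^{-n-\min(m,n)/k})$.
\end{enumerate}
In particular, $k=\log_2(1/\eta)$ gives size
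\begin{align*}
O\big(\eta^{-q}\log^{q+1}(1/\eta)\big).
\end{align*}
\end{theorem}

In the next theorem, \emph{synthesis} means the following task. Given $\eta$ and arbitrary sets of safe and target cells, construct an $(L/2+1)$-tight ordered chain, solve its safety or reach-avoid game, and return a table of concrete inputs for the winning cells. By (\ref{eq:tight}), these cells include the winning cells of $\hF_{L/2+1}$. We take $L$ rational and count bit operations and oracle calls.

\begin{theorem}\label{thm:time}
Let $F$ be a fixed $L$-Lipschitz system.
\begin{enumerate}
\item[(a)] If $F$ is semialgebraic over $\mathbb Q$ with successor dimension $p$, synthesis takes time $\tO(\eta^{-\max(n,p)})$.
\item[(b)] Suppose $F(x,u)=f(x,u)+W\subseteq[0,1]^n$ for all $(x,u)$, where $W$ is nonempty and semialgebraic over $\mathbb Q$. Suppose $f$ is $C^r$ with $r\ge2$ and a known bound on its $C^r$ norm, and an oracle evaluates $f$ at rational points to any requested precision. Then synthesis takes time $\tO(\eta^{-n-m/r})$.
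\end{enumerate}
\end{theorem}

Part (b) does not assume that $f$ is definable. For $C^\infty$ maps, such as sampled flows of smooth differential equations, it gives time $O(\eta^{-n-\epsilon})$ for every $\epsilon>0$.

\subsection{Matching Lower Bounds}

The lower bounds hold for all chains, ordered or not, with any latent domains. For $1\le m<n$, split the state as $x=(\xi,s,\zeta)\in[0,1]^m\times[0,1]\times[0,1]^{n-m-1}$ and consider the $1$-Lipschitz bilinear system
\begin{align}
x'=f(x,u):=\Big(u,\ \frac{s+\xi\cdot u}{m+1},\ \zeta\Big). \label{eq:bilinear}
\end{align}

\begin{theorem}\label{thm:depth}
For every $C\ge0$ there is $\gamma>0$ such that, for all $\eta$ and $k$, every $C$-tight chain of length $k$ for (\ref{eq:bilinear}) has size at least $\gamma k\,\eta^{-n-m/k}$. In particular, every $C$-tight chain for (\ref{eq:bilinear}) has size at least $\gamma\,\eta^{-n}\ln(1/\eta)$.
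\end{theorem}

For fixed $k$ and $C\ge3/2$, this matches Theorem~\ref{thm:size}(b) up to a constant factor. A single latent variable halves the contribution of the inputs to the exponent, and no choice of that variable does better on (\ref{eq:bilinear}).

\begin{theorem}\label{thm:clique}
Let $p>n\ge2$. The system with $p$ inputs
\begin{align}
F(x,u):=\{(u_i,u_j,0,\dots,0)\mid1\le i<j\le p\} \label{eq:clique}
\end{align}
is semialgebraic and $0$-Lipschitz, with successor dimension at most $p$. For fixed $C$, every $C$-tight chain for it has size $\Omega(\eta^{-p}/\log^p(1/\eta))$, whatever its length.
\end{theorem}

A tight chain for a system that never blocks needs at least one triple per cell in $M_1$. This covers $p\le n$. Hence, for $n\ge2$, the optimal worst-case exponent over systems of successor dimension at most $p$ is $\max(n,p)$.

These results have two limitations. The constants in the upper bounds come from the parametrization theorem. We do not estimate them, and they may grow rapidly with $n$, $m$ and the description of $F$. The lower bounds count explicit table entries. They do not apply to modules compressed as decision diagrams, or to algorithms that do not compute predecessors through a chain.

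\section{Related Work}\label{sec:related}

The closest work is the line of modular abstractions \cite{GKA,KAZ,KA}, which builds on relational interfaces \cite{TLHL}. Kim, Arcak and Seshia \cite{KAS} extend it by decomposing the predecessor operator and varying the grid precision. These methods exploit a given decomposition of the dynamics. The latent variables of Theorem~\ref{thm:size} need not correspond to any wire in the model, and the size bound holds however densely the variables are coupled.

Multi-layered grids \cite{HMMS} and on-the-fly transitions \cite{MR} reduce the cost of synthesis in other ways. Monotone systems admit specialized abstractions and algorithms \cite{Saoud,Sonmez}. The limits in \cite{DG} concern the number of abstract states, whereas we fix the cells and bound the cost of the transitions. In dynamic programming, Kolarijani and Mohajerin Esfahani \cite{KE} replace the product of the state and input grid sizes by their sum, for input-affine problems with separable data. Their method rests on convex conjugation and handles running costs, which we do not consider. We know of no earlier near-linear bound for general nonlinear dynamics with continuous inputs and arbitrary sets of cells.

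The idea of trading spatial scale against resolution in a parameter is not new. It underlies fast Radon transforms and line integration \cite{Brady,BD}, butterfly algorithms \cite{MB,CDY}, and the quadtrees of halfspace pieces used in approximate range searching \cite{FM}. Our contribution here is Lemma~\ref{lem:factor}, which derives the required count for every definable relation from \cite{BN}, together with its use for both control and disturbance choices.

The weighting argument for Theorem~\ref{thm:depth} follows the rectangle-area bound for OR-circuits presented by Jukna and Sergeev \cite{JS}. We extend it to non-deterministic modules by tracing paths in the manner of Karchmer and Wigderson \cite{KW}. Theorem~\ref{thm:clique} is a reduction to the clique bound of Alon and Boppana \cite{AB}, which refines the method of Razborov.

\section{Example}\label{sec:example}

For the system (\ref{eq:bilinear}), suitable latent variables can be written down directly, as in \cite{Brady}. Take $n=3$, $m=2$ and $\eta=2^{-10}$. A monolithic table with input spacing $\eta$ has at least $2^{50}\approx1.1\times10^{15}$ entries.

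Let $(\xi,s)$ be the center of the current cell. Put $u^0:=(\frac12,\frac12)$, $\xi^0:=\xi$ and $g^0:=(s+\xi\cdot u^0)/3$. For $j=1,\dots,10$, module $M_j$ computes a triple $(u^j,\xi^j,g^j)$. Its input selects one of the four $2^{-j}$-cubes inside the cube selected so far, and $u^j$ is the center of the new cube. The point $\xi^j$ is the center of the $2^j\eta$-cube containing $\xi^{j-1}$. Finally, $g^j$ is obtained by rounding
\begin{align*}
g^{j-1}+\tfrac13\,\xi^{j-1}\cdot(u^j-u^{j-1})
\end{align*}
to a nearest midpoint of the grid of spacing $\eta/8$ on $[0,1]$. Each module learns two bits of $u$ and forgets two bits of $\xi$, so every wire has at most $8\eta^{-3}$ values.

We have $|\xi-\xi^{j-1}|\le2^{j-2}\eta$ and $|u^j-u^{j-1}|=2^{-j-1}$. Each module therefore increases the error $|g^j-(s+\xi\cdot u^j)/3|$ by at most $\eta/12+\eta/16$, and the final error is below $1.5\eta$. Moving the state within its cell adds at most $0.5\eta$. The last module outputs the cells, at most five, that meet $\{u^{10}\}\times[g^{10}-2\eta,g^{10}+2\eta]$. This is sound for the input $u^{10}$.

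The chain offers the same $2^{20}$ inputs as the monolithic table. Its size is at most $(9+5)\cdot4\cdot8\cdot2^{30}\approx4.8\times10^{11}$, which is over $2000$ times smaller. These figures are table counts, not measured runtimes.

\appendices

\section{Proofs of Proposition~\ref{prop:refine} and Lemmas~\ref{lem:coords} and~\ref{lem:factor}}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
Let $G_j$ be the composition of $M_j,\dots,M_k$, and write $a'=(a_{j+1},\dots,a_k)$. For $j<k$, the condition $\emptyset\ne G_j(l,a_j,a')\subseteq Z$ says that $M_j(l,a_j)$ is nonempty and that each of its elements $l'$ satisfies $\emptyset\ne G_{j+1}(l',a')\subseteq Z$. In an ordered chain, there is either at most one such $l'$ or only one $a'$. The quantifiers $\exists a'$ and $\forall l'$ thus commute, and induction gives $\Pre_G=\Pre_{\mathcal M}$.

For (a), use the second inclusion of (\ref{eq:tight}) with $Z=G(\hx,a)$. For (b), use the first inclusion with $Z=\hF_C(\hx,u)$.
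\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coords}]
Apply the parametrization theorem to $\{(t,y)\mid t\in T,\ y\in A_t\}$, with the coordinates of $t$ listed first. The resulting maps have the form
\begin{align*}
\phi_\alpha(s,v)=\big(\psi_\alpha(s),\theta_\alpha(s,v)\big),\qquad(s,v)\in\mathcal C'_\alpha\times\mathcal C''_\alpha.
\end{align*}
There are finitely many of them and their domains are convex, so they have a common Lipschitz constant $K_0\ge1$. Because they are triangular and strictly increasing in each diagonal argument, $\psi_\alpha$ and each $\theta_\alpha(s,\cdot)$ are injective.

If $t$ lies in the image of $\psi_\alpha$, put $\chi_\alpha(t):=1$ and $s_\alpha(t):=\psi_\alpha^{-1}(t)$. Otherwise put $\chi_\alpha(t):=0$ and $s_\alpha(t):=0$. Then
\begin{align}
A_t=\bigcup_{\alpha:\,\chi_\alpha(t)=1}\theta_\alpha\big(s_\alpha(t),\mathcal C''_\alpha\big). \label{eq:fiber}
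\end{align}
By injectivity, each cube $\mathcal C''_\alpha$ in this union has dimension at most $\dim A_t$. It can therefore be split into at most $\epsilon^{-\dim A_t}$ pieces of diameter at most $\epsilon$. The image of each piece has diameter at most $K_0\epsilon$ and meets $O(1)$ of the $\epsilon$-cubes. This proves (a).

For (b), let $\sigma(t)$ list all the $\chi_\alpha(t)$ and $s_\alpha(t)$. If $\chi_\alpha(t)\ne\chi_\alpha(t')$ for some $\alpha$, then
\begin{align*}
|\sigma(t)-\sigma(t')|=1\ge d_H(A_t,A_{t'}).
\end{align*}
Otherwise the unions (\ref{eq:fiber}) for $t$ and $t'$ have the same index set. Pairing $\theta_\alpha(s_\alpha(t),v)$ with $\theta_\alpha(s_\alpha(t'),v)$ then gives $d_H(A_t,A_{t'})\le K_0|\sigma(t)-\sigma(t')|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Write $R=R_\lambda$ and $\ell_0=1$. We have $\ell_k=\delta$ and $1\le\ell_{j-1}/\ell_j\le2\delta^{-1/k}$.

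We first count vertices. For fixed $(\lambda,z,\ell)$, let
\begin{align*}
S_{\lambda,z,\ell}:=\{\sigma(\lambda,z,\ell,t)\mid t\in T,\ A_{\lambda,z,\ell,t}\ne\emptyset\}.
\end{align*}
These sets form a definable family in $[0,1]^{N'}$, and each has dimension at most $\dim T\le q$. Apply Lemma~\ref{lem:coords}(a) to its nonempty members with $\epsilon=\delta/\ell_j$. The floor in the key takes at most $2^{N'}$ values on each $\epsilon$-cube. Hence at most $K(\ell_j/\delta)^q$ keys belong to any one $\ell_j$-cube, with $K$ independent of $\lambda$, the cube and $j$. By Lemma~\ref{lem:coords}(a) for the single set $Y$, at most $K\ell_j^{-q}$ of the $\ell_j$-cubes meet $Y$. Therefore
\begin{align*}
\#V_j\le K\ell_j^{-q}(\ell_j/\delta)^q=K\delta^{-q}.
\end{align*}

The edges leaving a vertex of $V_{j-1}$ correspond to the $(\ell_j/\ell_{j-1})$-cubes that meet one nonempty set (\ref{eq:zoom}). That set has dimension at most $e$. By Lemma~\ref{lem:coords}(a), the number of edges lies between $1$ and $K(\ell_{j-1}/\ell_j)^e$. This proves (a).

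For (b), let $K_1\ge1$ be the constant in Lemma~\ref{lem:coords}(b) for the family (\ref{eq:zoom}). If $Q$ has side $\ell$ and $\key(Q,t)=\key(Q,t')$, the two values of $\sigma$ differ by at most $\delta/\ell$. Undoing the magnification gives
\begin{align}
d_H\big(R(t)\cap Q,R(t')\cap Q\big)\le K_1\delta. \label{eq:merge}
\end{align}

Let $E_v$ be the set of labels reachable from $v$. We claim that if $v\in V_j$ has key $\key(Q,t)$, then
\begin{align}
d_H\big(E_v,R(t)\cap Q\big)\le(k-j+1)K_1\delta. \label{eq:induct}
\end{align}
For $j=k$, both sets are nonempty subsets of a $\delta$-cube. Let $j<k$, assume the claim for $j+1$, and let $(Q,t')$ be the pair stored at $v$. The set $R(t')\cap Q$ is the union of the nonempty sets $R(t')\cap Q'$ over the $\ell_{j+1}$-cubes $Q'\subseteq Q$. The set $E_v$ is the union of the label sets of the vertices with keys $\key(Q',t')$, over the same cubes. The induction hypothesis gives
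\begin{align*}
d_H\big(E_v,R(t')\cap Q\big)\le(k-j)K_1\delta,
\end{align*}
and (\ref{eq:merge}) yields (\ref{eq:induct}). The case $j=0$ is (b).
\end{proof}

\section{Proofs of Theorems~\ref{thm:size} and~\ref{thm:time}}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
\emph{A criterion for tightness.} Each chain below is ordered. For a cell $\hx$, its input $a$ either blocks or names a path in a graph, and a path determines a nonempty finite set of points $E(\hx,a)$. The last module replaces each of these points by all cells within distance $(L+1)\eta/2$ of it. This multiplies the size of that module by $O(1)$.

Say that a path $a$ and an input $u\in U(\hx)$ \emph{match} if
\begin{align}
d_H\big(E(\hx,a),F(c(\hx),u)\big)<\eta/2. \label{eq:match}
\end{align}
Suppose they match. Every point of $E(\hx,a)$ is within $\eta/2$ of $[0,1]^n$, so the last module does not block. By (\ref{eq:lip}), every successor of every $x\in\hx$ under $u$ is within $(L+1)\eta/2$ of a point of $E(\hx,a)$. Conversely, every output cell has a point within $(L+1)\eta/2+\eta/2=C\eta$ of a point of $F(c(\hx),u)$. Hence
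\begin{align*}
\emptyset\ne\hF_0(\hx,u)\subseteq G(\hx,a)\subseteq\hF_C(\hx,u).
\end{align*}
Ordered chains satisfy $\Pre_G=\Pre_{\mathcal M}$. The chain is therefore $C$-tight if, at every cell, each path matches some input and each input in $U(\hx)$ matches some path.

For $t\in[0,1]^n$, let $U_\eta(t)$ be the set of inputs that block at no $x\in[0,1]^n$ with $|x-t|\le\eta/2$. This family is definable in the real parameters $(\eta,t)$, and $U_\eta(c(\hx))=U(\hx)$. Let $T_0$ be the set of cell centers at which it is nonempty.

\emph{Part (b).} Let $f(x,u)$ be the successor where one exists, and put
\begin{align}
R_\eta(t):=\{f(t,u)\mid u\in U_\eta(t)\}. \label{eq:choices}
\end{align}
Apply Lemma~\ref{lem:factor} with $\lambda=\eta$, $T=Y=[0,1]^n$, $q=n$ and $e=\min(m,n)$. Choose $\delta=\Theta(\eta/k)$ with $\delta\le\eta$ so that the error in Lemma~\ref{lem:factor}(b) is below $\eta/2$.

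The input of $M_j$ names an edge leaving the current vertex of $V_{j-1}$, and the output is the head of that edge. The module $M_1$ starts from $\mathrm{root}(c(\hx))$, and blocks if $c(\hx)\notin T_0$. The set $E(\hx,a)$ consists of the label at the end of the path, which $M_k$ replaces by cells as above. Lemma~\ref{lem:factor}(b) gives both matching conditions. By Lemma~\ref{lem:factor}(a), and since $k^{1/k}$ is bounded, the size is
\begin{align*}
O(k\,\delta^{-n-e/k})=O(k^{n+1}\eta^{-n-e/k}).
\end{align*}

\emph{Part (a).} Let $(D(y))_{y\in Y_0}$ witness the successor dimension. Discard the members that are empty or not contained in $[0,1]^n$. A semialgebraic bijection $\mathbb R\to(0,1)$ in each coordinate makes $Y_0$ bounded. Let $\sigma_D$ and $K_2\ge1$ be given by Lemma~\ref{lem:coords}(b) for this family, and put $Y:=\sigma_D(Y_0)$. Then $\dim Y\le p$.

Choose definably a point $y(x,u)$ with $D(y(x,u))=F(x,u)$ for each nonblocking pair, and a right inverse $\tau:Y\to Y_0$ of $\sigma_D$. Put $f(x,u):=\sigma_D(y(x,u))$ and $\tilde D(w):=D(\tau(w))$. For all nonblocking $(x,u)$ and all $w\in Y$,
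\begin{align}
d_H\big(F(x,u),\tilde D(w)\big)\le K_2|f(x,u)-w|. \label{eq:split}
\end{align}

Apply Lemma~\ref{lem:factor} twice, each time with $e=q$ and a precision $\delta=\Theta(\eta/k)$, $\delta\le\eta$. The first graph factors the family (\ref{eq:choices}), formed with this $f$, with error below $\eta/(4K_2)$. Its labels lie in $Y$. The second graph factors $(\tilde D(w))_{w\in Y}$ with error below $\eta/4$. Its initial parameters are the labels of the first graph.

Modules $M_1,\dots,M_k$ let the controller choose a path in the first graph, as in part (b). Modules $M_{k+1},\dots,M_{2k}$ have no control input and follow every outgoing edge of the second graph. The module $M_{k+1}$ starts from $\mathrm{root}(w)$, where $w$ is the label selected by the controller. Thus $E(\hx,a)$ is the set of labels reachable from that root, and $d_H(E(\hx,a),\tilde D(w))<\eta/4$.

By (\ref{eq:split}), the path $a$ matches $u\in U(\hx)$ whenever
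\begin{align}
|f(c(\hx),u)-w|<\eta/(4K_2). \label{eq:kappa}
\end{align}
The error bound for the first graph now gives both matching conditions. The size is $O(k\,\delta^{-q-q/k})=O(k^{q+1}\eta^{-q-q/k})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Take $k=\log_2(1/\eta)$.

\emph{Part (a).} The preceding proof uses finitely many semialgebraic families, maps $\sigma$, and choice functions. All are fixed before a value of $\eta$ is given. For a fixed description format and rational constants, their required properties are first-order conditions on their coefficients. By the Tarski--Seidenberg transfer principle \cite{BPR}, the coefficients may be taken real algebraic. These objects are then definable over $\mathbb Q$, and we include their descriptions in the algorithm.

Algorithm~\ref{alg:factor} only ever stores parameters from its initial set. In the first graph, these are cell centers. In the second, they are labels of the first, each the value of a fixed choice function at $\eta$, a cell center and a dyadic cube. Every parameter and label is therefore specified by $O(1)$ rationals of $O(\log(1/\eta))$ bits.

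By quantifier elimination, each intersection or distance test is a fixed Boolean combination of polynomial sign tests on such rationals. So is each comparison of a component of $\sigma$ with a rational. Binary search computes a key in time $\tO(1)$, and a balanced search tree implements \textsc{Insert} in time $\tO(1)$. Since $\ell_{j-1}/\ell_j\le2\delta^{-1/k}=O(1)$, each vertex has $O(1)$ subcubes to test. The chain is thus built in time $\tO(\eta^{-q})$, where $q=\max(n,p)$.

The attractor algorithm solves safety and reach-avoid games in a number of steps linear in the graph, and returns a memoryless strategy \cite{GTW}. Here only cells can be unsafe or targets, and the controller loses where it must move but has no nonblocking input. From each cell at which the strategy moves, follow it for $k$ steps to obtain a label $w$. A fixed semialgebraic choice function then gives $u\in U(\hx)$ satisfying (\ref{eq:kappa}). This is a vector of real algebraic numbers of bounded degree, computable in time $\tO(1)$ \cite{BPR}.

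\emph{Part (b).} Inequality (\ref{eq:split}) holds with $\tilde D(w)=w+W$ and $K_2=1$. We let $w$ range over a rational box containing the $1$-neighborhood of the range of $f$. The sets $w+W$ lie in a fixed box, so after scaling the second graph is built as before. It remains to replace the first graph by one whose labels at $\hx$ have Hausdorff distance less than $\eta/4$ from $f(c(\hx),[0,1]^m)$.

Choose a dyadic $h=\Theta(\eta^{1/r})$ with a sufficiently small implied constant. We may assume $\eta$ is small enough that $\eta\le h$. On each $h$-cube $B=B_x\times B_u$ of $[0,1]^{n+m}$, interpolate rational approximations of $f$ on a uniform grid with $r$ nodes per axis. This interpolation operator has norm bounded independently of $h$, and it reproduces polynomials of total degree below $r$. By Taylor's theorem, it gives a rational polynomial map $P_B$ of bounded degree with $|f-P_B|\le\eta/8$ on $B$.

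The map $P_B$ varies by $O(h)$ on $B$. If $z_B$ is the lower corner of $B$, we can therefore write
\begin{align*}
P_B(z_B+hv)=y_B+K_3h\,\tilde P_B(v),
\end{align*}
where $y_B$ is rational, $K_3$ is a fixed integer, and $\tilde P_B$ maps $[0,1]^{n+m}$ into $[0,1]^n$. The coefficient vectors of all polynomial maps with this degree bound and this property form a bounded semialgebraic set $\Lambda$. Writing $\tilde P_\lambda$ for the map with coefficients $\lambda$, the sets $R_\lambda(t):=\tilde P_\lambda(t,[0,1]^m)$ form one semialgebraic family.

For each $B$, apply Lemma~\ref{lem:factor} to this family with $q=e=n$ and $\delta=\Theta(\eta/(hk))$. Use the rescaled centers of the cells in $B_x$ as initial parameters. Choose the constant in $\delta$ so that the error is below $\eta/8$ after scaling back. The constants in the lemma do not depend on $\lambda$, and all coefficients have $O(\log(1/\eta))$ bits. As in part (a), each graph is built in time $\tO((h/\eta)^n)$. The total is
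\begin{align*}
\tO\big(h^{-n-m}(h/\eta)^n\big)=\tO(\eta^{-n-m/r}).
\end{align*}

Take the disjoint union of these graphs. Prepend a deterministic module of size $\eta^{-n}h^{-m}$ in which the controller chooses $B_u$ and enters the graph of $B_x\times B_u$, where $B_x\supseteq\hx$, at the root for $\hx$. The reachable labels have the required accuracy. For a selected label $w$, semialgebraic choice gives $u\in B_u$ with $|P_B(c(\hx),u)-w|<\eta/8$, and this $u$ satisfies (\ref{eq:kappa}). The game is solved as in part (a).
\end{proof}

\section{Proofs of Theorems~\ref{thm:depth} and~\ref{thm:clique}}

In this appendix, constants may also depend on $C$. For a chain of length $k$, write $P_j:=\Pre_{M_{j+1}}\circ\cdots\circ\Pre_{M_k}$. Thus $P_0=\Pre_{\mathcal M}$ and $P_k$ is the identity.

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Call a pair of cells $(\hx,\hy)$ a \emph{move} if $f(c(\hx),u)\in\hy$ for some $u$. Letting $u$ range over the centers of the $\eta$-cubes shows that every $\hx$ has at least $\eta^{-m}$ moves.

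Let $Z_{\hy}$ be the set of cells whose centers are within $(C+2)\eta$ of $c(\hy)$. Let $Z^{\hx}$ be the set of cells disjoint from $f(\hx\times[0,1]^m)$. If $u$ witnesses the move $(\hx,\hy)$, then $\hF_C(\hx,u)\subseteq Z_{\hy}$, because $f$ is $1$-Lipschitz in $x$. No set $\hF_0(\hx,u)$ is contained in $Z^{\hx}$. By (\ref{eq:tight}), every move satisfies
\begin{align}
\hx\in P_0(Z_{\hy})\quad\text{and}\quad\hx\notin P_0(Z^{\hx}). \label{eq:tests}
\end{align}
For a value $v$ of the variable $l_j$, define
\begin{align*}
\mathcal A(v)&:=\{\hx\mid v\notin P_j(Z^{\hx})\},\\
\mathcal B(v)&:=\{\hy\mid v\in P_j(Z_{\hy})\}.
\end{align*}

\emph{Step 1: Each value serves few pairs.} We show that
\begin{align}
\#\mathcal A(v)\cdot\#\mathcal B(v)\le K\eta^{-m}. \label{eq:area}
\end{align}
Assume both sets are nonempty. If $\hx\in\mathcal A(v)$ and $\hy\in\mathcal B(v)$, monotonicity of $P_j$ gives $Z_{\hy}\not\subseteq Z^{\hx}$. The centers $(\xi,s,\zeta)$ of $\hx$ and $(\xi',s',\zeta')$ of $\hy$ therefore satisfy
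\begin{align}
|(m+1)s'-s-\xi\cdot\xi'|\le K\eta,\qquad|\zeta-\zeta'|\le K\eta. \label{eq:near}
\end{align}
Fix one cell from each set, with first blocks $\xi_0$ and $\xi_0'$. By (\ref{eq:near}), within either set the first block determines the cell up to $O(1)$ choices. Let $\Xi$ be the set of differences $\xi-\xi_0$ arising from $\mathcal A(v)$, and let $\Xi'$ be the set of differences $\xi'-\xi'_0$ arising from $\mathcal B(v)$. Both lie in $\eta\mathbb Z^m\cap[-1,1]^m$, and it suffices to bound $\#\Xi\cdot\#\Xi'$.

An alternating sum of four instances of (\ref{eq:near}) gives
\begin{align*}
|(\xi-\xi_0)\cdot(\xi'-\xi_0')|\le K\eta.
\end{align*}
Let $H$ be the convex hull of $(\Xi\cup-\Xi)+[-\eta/2,\eta/2]^m$, and define $H'$ likewise. After enlarging $K$, every inner product between $H$ and $H'$ is at most $K\eta$ in absolute value. Hence $H'\subseteq K\eta H^\circ$, where $H^\circ$ is the polar body. The Blaschke--Santal\'o inequality \cite{Schneider} states that, for an origin-symmetric convex body, $\vol H\cdot\vol H^\circ$ is at most the squared volume of the Euclidean unit ball. Therefore
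\begin{align*}
\eta^{2m}\,\#\Xi\cdot\#\Xi'\le\vol H\cdot\vol H'\le K\eta^m,
\end{align*}
which proves (\ref{eq:area}).

\emph{Step 2: Each move has a path.} For each move $(\hx,\hy)$ we choose triples $(v_{j-1},a_j,v_j)\in M_j$, $1\le j\le k$, with $v_0=\hx$, such that $\hx\in\mathcal A(v_j)$ and $\hy\in\mathcal B(v_j)$ for all $j$. For $j=0$ these memberships are (\ref{eq:tests}). Suppose they hold for $j-1$. Since $\hy\in\mathcal B(v_{j-1})$, some $a_j$ satisfies $\emptyset\ne M_j(v_{j-1},a_j)\subseteq P_j(Z_{\hy})$. Since $\hx\in\mathcal A(v_{j-1})$, this output set has an element outside $P_j(Z^{\hx})$. Take that element as $v_j$.

\emph{Step 3: Counting.} Give each triple $(v,a,v')$ that lies on a chosen path the weight $\#\mathcal B(v)/\#\mathcal B(v')$. At most $\#\mathcal A(v)\cdot\#\mathcal B(v')$ moves use this triple. By (\ref{eq:area}), it contributes at most $K\eta^{-m}$ to the sum of the weights of all paths.

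Along one path, the product of the weights is $\#\mathcal B(v_0)/\#\mathcal B(v_k)$. The numerator is at least $\eta^{-m}$ by (\ref{eq:tests}). The denominator is $O(1)$, because a cell belongs to $O(1)$ of the sets $Z_{\hy}$. By the inequality of arithmetic and geometric means, the weights on the path sum to at least $k\eta^{-m/k}/K$. There are at least $\eta^{-n-m}$ moves, so
\begin{align*}
K\eta^{-m}\cdot\mathrm{size}(\mathcal M)\ge\eta^{-n-m}\cdot k\eta^{-m/k}/K.
\end{align*}
This is the first claim. The second follows because $e^t\ge t$ gives $k\eta^{-m/k}\ge m\ln(1/\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
The successor sets (\ref{eq:clique}) depend only on $u$, which gives the Lipschitz and dimension claims. We use the following result of Alon and Boppana \cite{AB}. For fixed $p\ge3$, a circuit of binary AND and OR gates that decides from the edge indicators whether a graph on $\nu$ vertices has a $p$-clique needs $\Omega(\nu^p/\log^p\nu)$ gates.

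Let $\nu:=\lfloor1/((2C+3)\eta)\rfloor$ and $t_i:=i(2C+3)\eta$ for $1\le i\le\nu$. For a simple graph $\Gamma$ on $\{1,\dots,\nu\}$, let $Z_\Gamma$ consist of the cells within distance $C\eta$ of a point $(t_i,t_j,0,\dots,0)$ with $\{i,j\}$ an edge, in either order. No cell is this close to two of the points $(t_i,t_j,0,\dots,0)$. As a function of $\Gamma$, membership of a given cell in $Z_\Gamma$ is therefore either one edge indicator or the constant false.

Fix a cell $\hx$. We claim that $\hx\in\Pre_{\mathcal M}(Z_\Gamma)$ exactly when $\Gamma$ has a $p$-clique. If $i_1,\dots,i_p$ is a clique, then $u=(t_{i_1},\dots,t_{i_p})$ satisfies $\hF_C(\hx,u)\subseteq Z_\Gamma$, and the first inclusion of (\ref{eq:tight}) applies.

Conversely, let $\hx\in\Pre_{\mathcal M}(Z_\Gamma)$. The second inclusion gives $u$ with $\hF_0(\hx,u)\subseteq Z_\Gamma$. For $\alpha<\beta$, the point $(u_\alpha,u_\beta)$ is then within $(C+1)\eta$ of some $(t_i,t_j)$ with $\{i,j\}$ an edge. Each $u_\alpha$ is that close to at most one $t_i$, so it determines a single vertex. These $p$ vertices are pairwise adjacent, and they are distinct because $\Gamma$ has no loops.

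Finally, the statement $v\in P_{j-1}(Z)$ is an OR, over the nonblocking inputs $a$, of the AND of the statements $v'\in P_j(Z)$ for $v'\in M_j(v,a)$. After constants are eliminated, the chain thus gives a circuit for $p$-clique with at most $\mathrm{size}(\mathcal M)$ binary AND and OR gates. Since $\nu=\Theta(1/\eta)$, the bound follows.
\end{proof}

\end{document}
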